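# Does Fine-Grained Structure Outlive Neural Collapse? Learning Hidden Clusters from Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Steinhardt and Hu (2023) observed that networks trained on coarse labels keep unlabeled subclasses apart even when their representations look collapsed. They proved such a separation for a one-hidden-layer network on a Gaussian mixture. Their theorem covers an early stage of training. It needs $n\ll d^{1/3}$ samples in dimension $d$ and a signal-to-noise ratio $\gg d^{2/3}/\sqrt n\gg\sqrt d$.

For the same network, loss and algorithm, we remove the cap on $n$ and lower the required ratio to $\sqrt{1+d/n}$, up to logarithmic factors. For $n\ge d$ this is optimal among all methods, again up to logarithmic factors. We also give a formula for the representation at every late iteration, on training and test points. It shows that Neural Collapse and fine-grained structure occur together, determines how long the structure stays visible in Euclidean distances, and shows that it survives forever once a single direction is projected out.

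## 1 Introduction

Late in training, the last-layer representations of samples with a common label tend to concentrate around one point. This is the first of the properties known as *Neural Collapse* (Papyan et al., 2020). Yang et al. (2023) found that the variation left over is informative. After training on CIFAR-10 with pairs of classes merged, they recovered the ten original classes by clustering the representations.

Their accompanying theorem concerns four Gaussian clusters with two labels, means of length $\tau$, and noise of variance $\kappa^2$ per coordinate. Its hypotheses force $\tau\gg\kappa\sqrt d$. In that regime **the inputs are already tightly clustered**, and so are the features of the untrained network. The analysis also ends while all activations are still small, so **it does not reach the collapsed regime**. This leaves the following question:

> *Can training on coarse labels **create** fine-grained structure that is absent at initialization, and does that structure **survive** Neural Collapse?*

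**Our approach and findings.** We answer both parts positively in the model of Yang et al. We follow gradient descent through the nonlinear range of the activation and prove that from then on

$$\text{representation}=(\text{label term})\cdot\mathbf 1+(\text{cluster code})+(\text{small error}).$$

The label term grows and produces collapse. The cluster code is explicit, does not depend on the labels, and never changes again.

| | Yang et al. (2023) | This paper (up to logarithms) |
|---|---|---|
| Signal $\tau/\kappa$ | between $d^{2/3}/\sqrt n$ and $d^{3/4}/\sqrt n$ | at least $\sqrt{1+d/n}$ |
| Samples | $n\ll d^{1/3}$ | no polynomial cap |
| Time | an initial stretch | all $t\ge T$ |
| Neural Collapse | not shown | shown together with separation |
| Points covered | training | training and test |

**Takeaway.** In this model, coarse supervision uncovers the subclasses even when all pairwise input distances are nearly equal. Collapse eventually hides the subclasses, but it does not erase them.

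## 2 Related Work

Much of the theory of Neural Collapse treats the features as free variables and so has no role for the inputs (Fang et al., 2021; Zhu et al., 2021; Mixon et al., 2022). Hong and Ling (2024) gave data-dependent conditions for collapse at global minimizers of shallow ReLU networks. Min et al. (2025) proved that gradient flow on orthogonally separable data collapses each class onto a line. These results do not recover subclasses from the remaining variation.

Sohoni et al. (2020) observed separated subclasses empirically. Xue et al. (2023) studied how supervised contrastive learning acquires subclass features and later loses them. On clustered data, ReLU neurons tend to average the cluster centers (Li et al., 2024). With polynomial ReLU activations and small cluster variance, gradient flow instead finds a robust classifier that resolves the centers (Min and Vidal, 2025). Abedsoltan et al. (2026) studied neuron specialization when the regression target varies across clusters. Tikhomirov (2026) obtained near-optimal separation for classifying a two-component mixture whose components are the labels. Our closest predecessor remains the theorem of Yang et al. (2023).

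Tracking signal and noise projections separately is a standard method (Allen-Zhu and Li, 2020; Shen et al., 2022; Yang et al., 2023). We also use the leave-one-out method for gradient descent (Ma et al., 2017; Chen et al., 2019; Han, 2025). Our dynamics are unstable in the signal directions, so we apply that method uniformly over signal trajectories.

## 3 Preliminaries and Setup

### 3.1 The Synthetic Setting

**Data generation.** Fix $K\ge3$ clusters $\mathscr C_1,\dots,\mathscr C_K$, each with $N=n/K$ samples, and let $p(i)$ be the cluster of sample $i$. The inputs are $x_i=\mu_{p(i)}+\kappa\xi_i$. The means are orthogonal with length $\tau$, and the $\xi_i\sim\mathcal N(0,I_d)$ are independent. Each cluster has a label $y^{(p)}\in\{\pm1\}$, both labels occur, and $y_i=y^{(p(i))}$. Yang et al. take $K=4$. We also draw an independent test set of the same form.

**Neural network.** The representation is $h(x)=(\sigma(\langle w_r,x\rangle))_{r=1}^m$ and the output is $\mathbf 1^\top h(x)$. Here $\sigma(z)=z^3/3$ for $|z|\le1$, and $\sigma(z)=z-\frac23\operatorname{sign}z$ otherwise.

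**Loss function and training algorithm.** The entries of $W=(w_1,\dots,w_m)$ start as independent $\mathcal N(0,\omega^2)$ variables. We run gradient descent with step size $\eta$ on the unhinged loss $-\frac1{2n}\sum_iy_i\mathbf 1^\top h(x_i)$ (van Rooyen et al., 2015). The representation after $t$ steps is $h_t$.

Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$.

### 3.2 Measuring Collapse and Separation

We measure collapse by the usual $\mathsf{NC}_1=\frac12\operatorname{Tr}(\Sigma_W\Sigma_B^\dagger)$, where $\Sigma_W$ and $\Sigma_B$ are the within-class and between-class covariances for the two labels. We measure fine-grained structure by

$$\mathsf{Sep}(h)=\frac{\min\{\|h(x_i)-h(x_j)\|:p(i)\ne p(j)\}}{\max\{\|h(x_i)-h(x_j)\|:p(i)=p(j)\}}.$$

The statement $\mathsf{Sep}(h)\gg1$ implies the distance inequality of Yang et al. Let $P=I-\mathbf 1\mathbf 1^\top/m$ be the projection that removes the output direction.

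## 4 Theoretical Results in the Synthetic Setting

Define

$$\nu=\frac\kappa\tau,\qquad s=\omega\kappa\sqrt d,\qquad\gamma=\frac{\eta\tau^2}{2K},$$

$$F(z)=\min\{z^2+s^2,1\},\qquad\Theta(a)=\int_0^a\frac{dz}{F(z)},\qquad\Delta=\Theta(\omega\tau)\asymp\omega\tau+\frac{\min\{\omega\tau,s\}}{s^2}.$$

The *code* of cluster $p$ is $\Gamma_p=\Theta(W(0)^\top\mu_p)\in\mathbb R^m$, with $\Theta$ applied entrywise.

**Theorem 4.1.** *Let $L$ exceed a sufficiently large constant and satisfy $n,d,m,\nu^{-1},s^{-1},\gamma^{-1}\le e^L$. Let $\varepsilon>0$ satisfy $\delta:=\varepsilon L^7\le1/20$. Assume:*

1. *$\nu\sqrt{1+d/n}\le\varepsilon$ and $n,d\ge\varepsilon^{-2}$;*
2. *$s\le\varepsilon$ and $1\le\Delta\le\sqrt{\varepsilon/\nu}$;*
3. *$\gamma\le\varepsilon$.*

*Then there are deterministic $T\lesssim(s^{-1}+L\Delta)/\gamma$ and $U\in[4L\Delta,5L\Delta]$ such that the following holds with probability at least $1-e^{-cL^2}-Ce^{-cm}$. For every $t\ge T$ and every training or test point $x$ from cluster $p$,*

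$$\Big\|h_t(x)-\big[y^{(p)}U+\gamma(t-T)\langle\bar v,x\rangle\big]\mathbf 1-\Gamma_p\Big\|_\infty\le\delta\Delta,\qquad\bar v=\frac K{n\tau^2}\sum_iy_ix_i.\tag{1}$$

*Moreover, writing $\bar t=\gamma(t-T)/\Delta$, for every $t\ge T$:*

- *(a) Fine-grained structure: $\mathsf{Sep}(h_t)\ge c/(\delta+L\nu\bar t)$.*
- *(b) Collapse: $\mathsf{NC}_1(h_t)\le C\big(L\nu+(L+\bar t)^{-1}\big)^2$.*
- *(c) Permanence: $\mathsf{Sep}(Ph_t)\ge1/(20\delta)$.*
- *(d) Concealment: $\mathsf{Sep}(h_t)<1$ whenever $\bar t\ge8/\nu$.*

As $\delta\to0$ and $L,m\to\infty$, collapse and separation hold together throughout $0\le\bar t\ll1/(L\nu)$. By (d), this lifetime is sharp up to the factor $L$. At every $t\ge T$, thresholding the distances between the vectors $Ph_t(x_i)$ recovers all clusters exactly. The nearest-centroid rule then assigns every test point to its cluster. This is an analogue of the Cluster-and-Linear-Probe experiment of Yang et al.

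For example, the choice

$$\kappa=1,\quad\tau=\log^9d,\quad n=d,\quad m=\lceil\log d\rceil,\quad\omega=\frac\tau{2d},\quad\eta=\tau^{-3}$$

satisfies the conditions for large $d$, with $L=\log d$ and $\delta=4/\log^2d$. In this example all pairwise input distances equal $(1+o(1))\sqrt{2d}$.

A suitable initialization scale is always available. With $\varsigma=\tau/(\kappa\sqrt d)$, choose $\omega$ so that $s=\min\{\varsigma\nu^{1/3},\nu^{1/3},\varsigma^{-1/2}\}$. Then Condition 2 holds whenever $\varepsilon\ge C(\nu^{1/3}+d^{-1/2})$.

**Comparison with the earlier theorem.** The hypotheses of Yang et al. give

$$\nu\sqrt{d/n}\ll d^{-1/6},\qquad d^{-1/4}n^{1/2}\ll s\ll\omega\tau\ll1,\qquad s,\gamma\ll(n/d^{1/3})^{1/2}.$$

Hence $\Delta\asymp1/s$ and $\nu\Delta^2\ll d^{-1/6}$. Their hypotheses therefore imply ours once $n$ and $d^{1/3}/n$ exceed $L^{15}$.

Part (i) below shows that with weak signals the structure is created by training. Part (ii) recovers the earlier conclusion on the initial stretch analyzed in their appendix, including $t=0$.

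**Proposition 4.2.** *Assume the conditions of Theorem 4.1. With probability at least $1-e^{-cL^2}-C/m$:*

- *(i) If $\tau\le\kappa\sqrt d$, then $\mathsf{Sep}(h_0)\le C$.*
- *(ii) If $\tau\ge\kappa\sqrt d/\varepsilon$ and $\omega\tau\le1$, then $\mathsf{Sep}(h_t)\ge1/\delta$ for $0\le t\le0.9/(\gamma A)$, where $A=\max_{p,r}|\langle w_r(0),\mu_p\rangle|$.*

For $n\ge d$, the signal strength in Theorem 4.1 can be improved only by logarithmic factors.

**Proposition 4.3.** *Suppose $\tau/\kappa\le\sqrt{\log n}$. For any possibly randomized rule that builds a map $h$ from the unordered labeled training set, $\mathbb P(\mathsf{Sep}(h)>1)\to0$ as $n\to\infty$.*

The proofs are in Appendices A and B. The mechanism is as follows. The mean pre-activation $b$ of a cluster, multiplied by its label, moves by about $\gamma F(b)$ per step. So $\Theta(b)$ acts as a clock that advances at the same rate for every cluster, and initial leads are preserved. On the linear part of $\sigma$, a lead on this clock is a difference in activation.

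The difficulty is that the accumulated clock error can far exceed the leads. We show that this error is almost the same for all clusters and all neurons.

## 5 Discussion

In this model, late training moves the representations only along the output direction, while the subclasses are stored in its orthogonal complement. Unprojected distances can therefore miss structure that is still fully present.

The result has limits. The proof uses equal cluster sizes and mean lengths, the unhinged loss, and a fixed output layer. Our bound on $\mathsf{NC}_1$ has a floor of order $L^2\nu^2$, which vanishes with the noise level rather than with time. We have not optimized the logarithmic exponents, and we do not claim that $\sqrt{d/n}$ is the optimal threshold when $n\ll d$.

## A Proof of Theorem 4.1

Substitute $x_i\to y_ix_i/\tau$, $\mu_p\to y^{(p)}\mu_p/\tau$ and $w_r\to\tau w_r$. Since $\sigma$ is odd, this multiplies $h(x_i)$ by $y_i$ and removes the labels from the dynamics. The means are now orthonormal, $x_i=\mu_{p(i)}+\nu\xi_i$ with standard Gaussian $\xi_i$, and each neuron follows

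$$w(t+1)=w(t)+\frac\gamma N\sum_i\psi(\langle w(t),x_i\rangle)x_i,\qquad\psi(z)=\min\{z^2,1\}.$$

It starts at $w_0\sim\mathcal N(0,\varpi^2I)$, where $\varpi=\omega\tau$, so $s=\nu\varpi\sqrt d$. Until Section A.4 we follow one neuron.

Put $\lambda=\nu\sqrt{1+d/n}$, so that $\nu\le\lambda\le\varepsilon$. Call an event *likely* if it has probability at least $1-e^{-cL^2}$. A union bound over $e^{O(L)}$ such events preserves this property.

### A.1 Concentration Lemmas

We use the following standard facts (McShane, 1934; Boucheron et al., 2013; Vershynin, 2018).

- **Extension.** A real Lipschitz function on a subset of Euclidean space extends to the whole space with the same constant.
- **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.
- **Sudakov–Fernique.** If centered separable Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
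- **Matrix norm.** An $n\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt n+\sqrt d$.

Let $\hat\mu_p$ be the empirical mean of cluster $p$. Let $Z$ be the matrix with rows $\zeta_i=x_i-\hat\mu_{p(i)}$. Set $G_{pq}=\langle\hat\mu_p,\hat\mu_q\rangle$, $\beta=1+\nu^2d/N$ and $\|\cdot\|_N=\|\cdot\|/\sqrt N$. Along the trajectory, write

$$b_p=\langle w,\hat\mu_p\rangle,\qquad\phi=Zw,\qquad V_p=\frac1N\sum_{i\in\mathscr C_p}\phi_i^2.$$

**Lemma A.1.** *It is likely that, for all $p,q$,*

$$\|Z\|\le C\lambda\sqrt N,\quad\|\hat\mu_p-\mu_p\|\le C\lambda,\quad\nu\|w_0\|\le2s,\quad|(G-\beta I)_{pq}|\le\nu L/\sqrt N,$$

$$\|Z\hat\mu_p\|_\infty\le\nu L/2,\quad\|Zw_0\|_\infty\le sL/2,\quad|\sqrt{V_p(0)}-s|\le\varepsilon Ls,$$

$$|b_p(0)|,\ |\langle w_0,\mu_p\rangle|\le L\varpi,\quad|b_p(0)-\langle w_0,\mu_p\rangle|\le Ls/\sqrt N.$$

*Proof.* The objects $Z$, $(\hat\mu_p)_p$ and $w_0$ are independent, and $Z/\nu$ is an orthogonal projection of a standard Gaussian matrix. The first three bounds are Gaussian norm bounds.

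For $G$, write $\hat\mu_p=\mu_p+\nu\bar\xi_p$. Gaussian and $\chi^2$ tails bound the terms linear in the noise by $\nu L/(2\sqrt N)$ in total. They bound the centered quadratic term by $\nu^2L\sqrt d/N\le\nu L/(2\sqrt N)$.

The variable $V_p(0)/s^2$ is a product of independent variables $\chi^2_d/d$ and $\chi^2_{N-1}/N$, and $n,d\ge\varepsilon^{-2}$. Each remaining bound concerns a conditionally centered Gaussian variable at $cL$ or more standard deviations. ∎

### A.2 The Dynamics of a Neuron

Define

$$\bar\psi_p=\frac1N\sum_{i\in\mathscr C_p}\psi(b_p+\phi_i),\qquad\alpha_p(t)=\gamma\sum_{t'<t}\bar\psi_p(t'),\qquad g(b,\phi)_i=\psi(b_{p(i)}+\phi_i)-\psi(b_{p(i)}).$$

The $\zeta_i$ sum to zero in each cluster. Therefore, with $\rho(0)=0$,

$$w(t)=w_0+\sum_p\alpha_p(t)\hat\mu_p+\rho(t),\qquad\rho(t+1)=\rho(t)+\frac\gamma NZ^\top g(b(t),Zw(t)).\tag{2}$$

We first study (2) with $\alpha$ and $b$ prescribed externally. Put

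$$S(t)=s+\nu\sum_p\alpha_p(t),\qquad\ell(z)=\sqrt{F(z)}\,\mathbb 1\{|z|\le2\}.$$

A *control* of length $k\le e^{3L}$ is a pair of coordinatewise nondecreasing sequences $(\alpha(t))_{t\le k}$ and $(b(t))_{t<k}$ in $\mathbb R^K$, with $\alpha(0)=0$, such that for all $p$

$$S(k)\le L^{-2},\qquad S(t)\le2\sqrt{F(b_p(t))}\quad(t<k),\qquad\gamma\sum_{t<k}\ell(b_p(t))\le10L.\tag{3}$$

Every initial segment of a control is a control.

**Lemma A.2.** *It is likely that, for all controls simultaneously and all $t\le k$, the solution of (2) satisfies $\|Zw(t)\|_\infty\le LS(t)$ and $\|\rho(t)\|\le S(t)$.*

*Proof.* **Step 1: profiles and clipping.** Round $S(t)$ and $\ell(b_p(t))$ up to powers of two, leaving zeros unchanged. Call the resulting sequences $\bar S(t)$ and $\bar\ell_p(t)$ the *profile* of the control. Their nonzero values lie in $[s,1]$. By monotonicity of the control, each sequence changes value $O(L)$ times. Hence there are at most $e^{CL^2}$ profiles. With $\bar\ell=\max_p\bar\ell_p$, we have $\gamma\sum_t\bar\ell(t)\lesssim L$.

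Let $\bar g_t$ be $g$ with each $\phi_i$ first clipped to $[-L\bar S(t),L\bar S(t)]\subset[-\frac12,\frac12]$. Its coordinates in cluster $p$ vanish if $|b_p|>2$. By (3) and $|\psi'(z)|\le2\min\{|z|,1\}$,

$$\bar g_t(b(t),\cdot)\text{ is }CL\bar\ell\text{-Lipschitz},\qquad\|\bar g_t\|_\infty\lesssim L^2\bar\ell\bar S.\tag{4}$$

To measure the dependence on $b$, set

$$\Lambda(a)=\int_{-\infty}^a\Big(\frac1{|z|+s}+\frac1{||z|-1|+s}\Big)\mathbb 1\{|z|\le2\}\,dz.$$

This function is nondecreasing and bounded by $CL$. For $|\varphi|\le L\bar S$ and almost every $|z|\le2$,

$$|\psi'(z+\varphi)-\psi'(z)|\le2L\bar S+2\cdot\mathbb 1\{||z|-1|\le L\bar S\}\lesssim L\bar S\sqrt{F(z)}\,\Lambda'(z).$$

For two controls with the same profile, $b_p(t)$ and $b_p'(t)$ are either both outside $[-2,2]$ or both inside it. In the second case $\sqrt F\le\bar\ell$ between them. Integrating gives

$$\|\bar g_t(b,\phi)-\bar g_t(b',\phi)\|_\infty\lesssim L\bar\ell\bar S\max_p|\Lambda(b_p)-\Lambda(b'_p)|.\tag{5}$$

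Until the end of the proof, use $\bar g_t$ in (2). By (4) and Lemma A.1,

$$\|\rho(t)\|\le C\lambda L^3S(t)\le S(t).\tag{6}$$

**Step 2: leaving one sample out.** Fix $i$. Define $a\in\mathbb R^n$ by $a_i=1$, $a_j=-1/(N-1)$ for the other members of its cluster, and $a_j=0$ elsewhere. Let $Z^-=Z-a\zeta_i^\top$. A covariance computation shows that $\zeta_i$ is independent of $(Z^-,(\hat\mu_p)_p,w_0)$. Also $\|Z^-\|\le3\|Z\|$.

Condition on a value of this triple with $\|Z^-\|\lesssim\lambda\sqrt N$ and $\|\hat\mu_p\|\le2$. Let $w^-,\rho^-$ solve the clipped recursion with $Z^-$ in place of $Z$. They also satisfy (6).

Fix a profile and put $\chi(t)=(\nu\alpha_p(t)/\bar S(k),\Lambda(b_p(t)))_p\in\mathbb R^{2K}$. Write $\partial$ for the difference between two controls with this profile. By (4) and (5),

$$\nu\|\partial\rho^-(t+1)\|\le(1+C\gamma\lambda^2L\bar\ell(t))\,\nu\|\partial\rho^-(t)\|+C\gamma\lambda^2L\bar\ell(t)\bar S(k)\|\partial\chi(t)\|.$$

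Since $\lambda^2L^2\le1$, iteration and Cauchy–Schwarz give

$$\nu\|\partial\rho^-(k)\|\lesssim\lambda^2L^{3/2}\bar S(k)\Big(\sum_{t<k}\gamma\bar\ell(t)\|\partial\chi(t)\|^2\Big)^{1/2}.$$

Consider the Gaussian process $X=\langle\rho^-(k),\zeta_i\rangle$, indexed by these controls. Its increments are dominated by those of

$$C\lambda^2L^{3/2}\bar S(k)\sum_{t<k}\sqrt{\gamma\bar\ell(t)}\,\langle\chi(t),\xi'_t\rangle,$$

where the $\xi'_t$ are independent standard Gaussian vectors.

Each coordinate of $\chi$ is monotone and bounded by $CL$. Summation by parts bounds the last sum, uniformly over controls, by $CL\max_{j\le k}\|\sum_{t<j}\sqrt{\gamma\bar\ell(t)}\,\xi'_t\|$. By Doob's inequality this has mean $O(L^{3/2})$. Sudakov–Fernique yields $\mathbb E\sup(\pm X)\lesssim\lambda^2L^3\bar S(k)$.

By (6), $\sup(\pm X)$ is a $C\lambda^2L^3\bar S(k)$-Lipschitz function of $\zeta_i/\nu$. Thus $\sup|X|\lesssim\lambda^2L^5\bar S(k)$ except with probability $4e^{-L^4}$. Take a union bound over $i$ and over profiles of all lengths, and use Lemma A.1. It is then likely that, for all $i$, all controls and all $t\le k$,

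$$|\langle w^-(t),\zeta_i\rangle|\le(L/2+C\lambda^2L^5)S(t)\le\tfrac34LS(t).\tag{7}$$

**Step 3: restoring the sample.** Fix a control. We have $Zw-Z^-w^-=Z(\rho-\rho^-)+a\langle\zeta_i,w^-\rangle$, together with $\|a\|_1=2$ and $\|\zeta_i\|\le\|Z\|$. Hence (4) and (7) give

$$\|(\rho-\rho^-)(t+1)\|\le(1+C\gamma\lambda^2L\bar\ell)\|(\rho-\rho^-)(t)\|+C\gamma\lambda L^2\bar\ell S(t)/\sqrt N.$$

It follows that $\|\rho-\rho^-\|\lesssim\lambda L^3S/\sqrt N$, and so $|\langle\rho-\rho^-,\zeta_i\rangle|\lesssim\lambda^2L^3S$. With (7), this gives $\|Zw(t)\|_\infty\le LS(t)$. The clipping is therefore never active, and the clipped solution solves (2). ∎

Let $\mathcal E$ be the event that the conclusions of Lemmas A.1 and A.2 hold. We return to the actual trajectory and write

$$\theta_p=\Theta(b_p),\qquad B_p=\sqrt{F(b_p)},\qquad\theta_*=\Theta(1),\qquad M=L\Delta.$$

The function $\Theta$ is odd, concave on $[0,\infty)$, and has slope one on $[1,\infty)$. Comparing it with $s^{-1}\arctan(z/s)$ gives

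$$\frac1{2s}\le\theta_*\le\frac2s,\qquad\Delta\ge\max\Big\{\varpi,\frac{\min\{\varpi,s\}}{2s^2}\Big\}.\tag{8}$$

On $\mathcal E$ we thus have $|b_p(0)|,|\theta_p(0)|\le M$. Differentiation shows that both $\sqrt F$ and $F^{-1/2}\circ\Theta^{-1}$ are 1-Lipschitz.

**Lemma A.3.** *On $\mathcal E$, suppose that for all $t<k$ and all $p,q$,*

$$|\theta_p(t)-\theta_q(t)|\le4M,\qquad\theta_p(t)\le\theta_*+7M.\tag{9}$$

*Then $k\lesssim(s^{-1}+M)/\gamma$, and the actual $(\alpha,b)$ is a control of length $k$. For $t\le k$,*

$$-M\le b_p(t)\le9M,\qquad\alpha_p(t)\le2(b_p(t)-b_p(0)),\qquad S(t)\le21K\varepsilon L.\tag{10}$$

*For $t<k$ we have $V_p\lesssim B_p^2$ and*

$$b_p(t+1)-b_p(t)=\gamma B_p^2(1+e_p),\quad|e_p|\lesssim\varepsilon L^4,\quad|\theta_p(t+1)-\theta_p(t)-\gamma|\lesssim\gamma\varepsilon L^4.\tag{11}$$

*Proof.* We use induction on $k$, the case $k=0$ being immediate. Assume the claim for $k$, and assume (9) at time $k$. At that time Lemma A.2 gives $\|\phi\|_\infty\le LS\le1/L$ and $\|\rho\|\le S$.

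By (9), $B_p^{-1}\le B_q^{-1}+4M$, so $B_q\le5MB_p$. Also $|b_q|\le9MB_q$. Since $\nu M^2\le\varepsilon L^2$ and $\nu\varpi=s/\sqrt d\le\varepsilon B_p$, (10) gives

$$S-s\lesssim\nu(M^2B_p+L\varpi)\lesssim\varepsilon L^2B_p.$$

In particular $S\le2B_p$. By (2),

$$\|\phi(k)-\phi(0)\|_N\lesssim L(S-s)+\lambda S\lesssim\varepsilon L^3B_p,$$

and hence $|V_p-s^2|\lesssim\varepsilon L^3B_p^2$.

If $|b_p|\le1/2$, then $\bar\psi_p=b_p^2+V_p$. Otherwise $B_p\ge1/2$ and $|\bar\psi_p-B_p^2|\le2LS+s^2\lesssim\varepsilon L^2$. In both cases $\bar\psi_p=B_p^2(1+O(\varepsilon L^3))$. Now

$$\frac{b_p(k+1)-b_p(k)}\gamma=\sum_qG_{pq}\bar\psi_q+\frac1N\langle g,Z\hat\mu_p\rangle.\tag{12}$$

We have $G_{pp}=1+O(\varepsilon)$. The terms with $q\ne p$ total $O(\nu LM^2B_p^2)$. Since $\|g\|_\infty\lesssim L^2S\max_qB_q\lesssim L^2MB_p^2$, the last term is $O(\nu L^3MB_p^2)$. This proves $|e_p|\lesssim\varepsilon L^4$. Across the step, $F$ changes by a factor $1+O(\gamma)$ because $\sqrt F$ is 1-Lipschitz. This completes (11).

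Thus $b_p$ increases, and $\gamma\bar\psi_p\le2(b_p(k+1)-b_p(k))$. By (9), $b_p(k+1)\le1+7M+2\gamma\le9M$. These facts give (10) at time $k+1$, and so $S(k+1)\le L^{-2}$. Summing over steps gives

$$\gamma\sum_{t\le k}\ell(b_p(t))\le2\int_{-2}^3F^{-1/2}\le10L,\qquad\gamma(k+1)\le2(\theta_*+9M).$$

The last inequality implies $k+1\le e^{3L}$, so we have a control of length $k+1$. The step used only the explicit bounds (3), (9) and (10), so the implicit constants do not grow with $k$. ∎

### A.3 The Memory of the Initialization

Summing (11) over the whole trajectory gives an error bound of at least $\varepsilon L^4/s$, which can be much larger than $\Delta$. The next lemma shows that almost all of the error is a common deterministic shift.

**Lemma A.4.** *There are deterministic $T_0\ge0$ and $u_0\in[\theta_*-20M,\theta_*]$ for which the following is likely: $\mathcal E$ holds, (9) holds for $t<T_0$, and*

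$$|\theta_p(T_0)-\theta_p(0)-u_0|\le\varepsilon L^6\Delta\quad\text{for all }p.$$

*Proof.* If $\theta_*\le20M$, take $T_0=u_0=0$. Otherwise (8) gives

$$s\le\frac1{10M},\qquad L\varpi\le s,\qquad\varpi\le2s^2\Delta.\tag{13}$$

Put $R_p(t)=\theta_p(t)-\theta_p(0)$. We construct deterministic numbers $u(0)=0,u(1),\dots$, stopping when one first reaches $\theta_*-20M$. Define

$$\mathcal G_k=\mathcal E\cap\{|R_p(t)-u(t)|\le\varepsilon L^6\Delta\text{ for all }p\text{ and all }t\le k\}.$$

Suppose that $u(0),\dots,u(k)<\theta_*-20M$ and that $\mathcal G_k$ is nonempty.

**Step 1: all speeds are comparable.** On $\mathcal G_k$ we have $|\theta_p(t)-u(t)|\le2M$ for $t\le k$. So Lemma A.3 applies with length $k+1$.

If $b_p>0$, then $18M\le\theta_*-\theta_p\le1/b_p$. Also $b_p\ge b_p(0)\ge-s$. Hence $B_p\le1/(7M)$, and all pre-activations lie in the cubic range.

The function $F^{-1/2}\circ\Theta^{-1}$ varies by at most $4M$ on $[u(t)-2M,u(t)+2M]$. Its values there are therefore within a constant factor of each other. Write $B=B_1$ for one fixed outcome in $\mathcal G_k$. Then $B_p\asymp B$ for every $p$ and every outcome in $\mathcal G_k$.

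Because $b_1$ increases from a value at least $-s$, we have $B(t')\le\sqrt2B(t)$ for $t'\le t$. By (11), $\gamma\sum_{t'<t}B(t')^2\le4B(t)$. Together with (3), this gives

$$\gamma\sum_{t\le k}B(t)\le10L,\qquad\gamma\sum_{t'<t}B(t')^3\lesssim B(t)^2.\tag{14}$$

**Step 2: a Lipschitz estimate.** View outcomes as values of the standard Gaussian vector $(w_0/\varpi,\xi_1,\dots,\xi_n)$. Take two outcomes in $\mathcal G_k$ at distance $D$, and write $\partial$ for differences between them. Set

$$Y=\Delta D+\max_{p,\,t\le k}|\partial\theta_p(t)|,\qquad J(t)=\|\partial w(t)\|+B(t)^2Y.$$

Step 1 gives $|\partial b_p|\lesssim B^2Y$. By (13), $\|\partial w_0\|\le\varpi D\le2s^2Y$. Since $s=\nu\varpi\sqrt d$, it follows that

$$\|\partial\hat\mu_p\|,\ \|\partial Z\|/\sqrt N\le\nu D/\sqrt N\lesssim\nu\lambda sY.$$

For both outcomes, $\nu\|w\|\le3S\lesssim B$, $\|\phi\|_N\lesssim B$ and $\|\phi\|_\infty\lesssim LB$. In the cubic range, $\bar\psi_p=b_p^2+V_p$ and $g_i=2b_{p(i)}\phi_i+\phi_i^2$, so $\|g\|_N\lesssim LB^2$. With $H=Z^\top g/N$, we obtain in turn

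$$\|\partial\phi\|_N\lesssim\lambda J,\qquad|\partial V_p|\lesssim\lambda BJ,\qquad|\partial\bar\psi_p|\lesssim B^3Y+\lambda BJ,$$

$$\|\partial g\|_N\lesssim BJ,\qquad\|\partial H\|\lesssim\lambda BJ.$$

The increment of $w$ is $\gamma(\sum_p\bar\psi_p\hat\mu_p+H)$. Therefore

$$\|\partial w(t+1)\|\le(1+C\gamma\lambda B)\|\partial w(t)\|+C\gamma B^3Y.$$

By (14), $J\lesssim B^2Y$ for $t\le k$.

Equation (12) now reads

$$e_pB_p^2=V_p-s^2+\sum_q(G-I)_{pq}\bar\psi_q+\langle H,\hat\mu_p\rangle.$$

The preceding bounds and $\|G-I\|\lesssim\varepsilon$ give $|\partial(e_pB_p^2)|\lesssim\varepsilon B^3Y$. Since $|\partial(B_p^2)|\lesssim B^3Y$ and $|e_p|\lesssim\varepsilon L^4$, we get $|\partial e_p|\lesssim\varepsilon L^4BY$.

In the present range $\Theta(z)=s^{-1}\arctan(z/s)$. The subtraction formula for the arctangent gives

$$\theta_p(t+1)-\theta_p(t)=\frac1s\arctan\frac{s\gamma(1+e_p)}{1+\gamma b_p(1+e_p)}.$$

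This increment differs between the two outcomes by at most $C(\gamma|\partial e_p|+\gamma^2|\partial b_p|)\lesssim\gamma\varepsilon L^4BY$. Summing with (14) gives $|\partial R_p(t)|\lesssim\varepsilon L^5Y$ for $t\le k+1$.

Finally, $|\partial\theta_p(0)|\lesssim(\varpi+s/\sqrt N)D/s^2\lesssim\Delta D$, because $s/\sqrt N\lesssim\lambda\varpi$. Thus $Y\le C\Delta D+C\varepsilon L^5Y$, and so $Y\lesssim\Delta D$. We conclude that $R_p(k+1)$ is $C\varepsilon L^5\Delta$-Lipschitz on $\mathcal G_k$.

**Step 3: concentration and symmetry.** Extend $R_1(k+1)$ from $\mathcal G_k$ with the same Lipschitz constant, and let $u(k+1)$ be the mean of the extension. Gaussian concentration gives

$$\mathbb P\big(\mathcal G_k\cap\{|R_1(k+1)-u(k+1)|>\varepsilon L^6\Delta\}\big)\le2e^{-cL^2}.$$

Apply the reflection that swaps $\mu_1$ and $\mu_p$ to $w_0$ and to all noise vectors, and exchange the noise vectors of clusters $1$ and $p$. This map preserves the Gaussian measure and $\mathcal G_k$, and it swaps $R_1$ with $R_p$. So the same bound holds for every $R_p$, with the same $u(k+1)$.

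Lemma A.3 gives $k+1\le e^{3L}$. Summing the failure probabilities over steps,

$$\mathbb P(\mathcal G_{k+1})\ge\mathbb P(\mathcal E)-2Ke^{3L-cL^2}.$$

In particular $\mathcal G_{k+1}$ is nonempty, which forces $u(k+1)-u(k)\le2\gamma+2\varepsilon L^6\Delta\le M$. The construction therefore stops at some $T_0\le e^{3L}$, and $u_0=u(T_0)$ has the required properties. ∎

### A.4 Bounding the Representation Distances

**Reaching the linear range.** For $t\ge T_0$ put $u(t)=u_0+\gamma(t-T_0)$. Let $T$ be the first such $t$ with $u(t)\ge\theta_*+4M$. Then $\gamma(T-T_0)\le25M$. We claim that for $T_0\le t\le T$,

$$|\theta_p(t)-\theta_p(0)-u(t)|\le2\varepsilon L^6\Delta.$$

If this holds up to time $t<T$, then so does (9). Summing (11) from $T_0$ then bounds the error at time $t+1$ by $\varepsilon L^6\Delta+C\varepsilon L^4M\le2\varepsilon L^6\Delta$. This proves the claim, and Lemma A.3 gives the stated bound on $T$.

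In particular, $b_p(T)=1+\theta_p(T)-\theta_*\ge1+2M$. By Lemma A.1 and (8),

$$|\theta_p(0)-\Theta(\langle w_0,\mu_p\rangle)|\le\frac L{s\sqrt N}\le\frac{2L\Delta\max\{\nu\sqrt d,1\}}{\sqrt N}\lesssim\varepsilon L\Delta.$$

With $U=u(T)-\theta_*+\frac13\in[4M,5M]$, we obtain

$$b_p(T)-\tfrac23=U+\Theta(\langle w_0,\mu_p\rangle)+O(\varepsilon L^6\Delta).\tag{15}$$

**Proof of (1).** For a training point $x$ in cluster $p$, Lemma A.2 gives $|\langle w(T),x\rangle-b_p(T)|\le LS(T)\lesssim\varepsilon L^2$.

For a test point $x=\mu_p+\nu\xi$, it is likely that $\nu|\langle w(T),\xi\rangle|\le3LS(T)$. Since $\|w(T)-w_0\|\lesssim M$, we also have $|\langle w(T),\hat\mu_p-\mu_p\rangle|\lesssim Ls/\sqrt N+\lambda M$.

In both cases $\langle w(T),x\rangle=b_p(T)+O(\varepsilon L^2\Delta)>1$.

Let $v=\sum_p\hat\mu_p$. Lemma A.1 and Gaussian tails show that it is likely that

$$\langle v,x\rangle=\beta+O(\nu L)\ \text{ on training points},\qquad\langle v,x\rangle=1+O(\nu L)\ \text{ on test points}.\tag{16}$$

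These numbers are positive. By induction, for all $t\ge T$ every pre-activation exceeds one and $w(t)=w(T)+\gamma(t-T)v$.

Every neuron has the same joint law with the data, so $T$ and $U$ are common to all neurons. Take a union bound over neurons, apply (15) with $\sigma(z)=z-\frac23$, and restore the original units. This gives (1).

**Geometry of the codes.** The variables $\langle w_r(0),\mu_p\rangle/\varpi$ are independent standard Gaussians. With probability at least $1-Ce^{-cm}$, both of the following hold.

- For all $p\ne q$ and all four choices of signs, at least $m/20$ neurons have $\pm\langle w_r(0),\mu_p\rangle\ge\varpi$ and $\pm\langle w_r(0),\mu_q\rangle\ge0$. This follows from a Chernoff bound, since each pattern has probability above $0.07$.
- For all $p$, $\|\Gamma_p\|\le2\Delta\sqrt m$. This follows from $|\Theta(\varpi z)|\le\Delta\max\{1,|z|\}$ and a $\chi^2$ bound.

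Thus $\Gamma_p-\Gamma_q$ has at least $m/20$ entries that are at least $\Delta$, and at least $m/20$ that are at most $-\Delta$. Subtracting a multiple of $\mathbf 1$ cannot shrink both groups, so

$$\|P(\Gamma_p-\Gamma_q)\|\ge\Delta\sqrt{m/20}.$$

From now on, measure distances in units of $\Delta\sqrt m$.

**Proof of (a) and (c).** By (1), $Ph_t(x)$ is within $\delta$ of $P\Gamma_p$ for every training or test point of cluster $p$. Distances between clusters are therefore at least $20^{-1/2}-2\delta>1/10$, under both $Ph_t$ and $h_t$.

Distances within a cluster are at most $2\delta\le1/10$ under $Ph_t$. On the training set, (16) bounds them by $2\delta+CL\nu\bar t$ under $h_t$. This proves (a), (c), and the claims about thresholding and nearest centroids.

**Proof of (b).** Each label class has diameter at most $6+CL\nu\bar t$. The class means satisfy $\|\bar h_+-\bar h_-\|\ge8L+\bar t-6\ge L+\bar t$. The matrix $\Sigma_B$ has rank one, with nonzero eigenvalue at least $\|\bar h_+-\bar h_-\|^2/4$. Therefore

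$$\mathsf{NC}_1\le\frac{2\operatorname{Tr}\Sigma_W}{\|\bar h_+-\bar h_-\|^2}\le2\Big(\frac{6+CL\nu\bar t}{L+\bar t}\Big)^2.$$

**Proof of (d).** Since $K\ge3$, two clusters share a label. In the rescaled units, consider for each of them the interval spanned by its values $\langle v,x_i\rangle$.

Lemma A.1 gives $|\langle v,\hat\mu_p\rangle-\beta|\le\nu$ and $\|v\|\ge1$. Given the empirical means, the values $\langle v,\zeta_i\rangle/(\nu\|v\|)$ in a cluster are distributed as $N$ standard Gaussians minus their average. So it is likely that both intervals contain $[\beta-\nu,\beta+\nu]$.

Let $R\ge2\nu$ be the larger of their lengths. An endpoint of one interval lies in the other, and so is within $R/2$ of an endpoint of the other. By (1), for $\bar t\ge8/\nu$,

$$\mathsf{Sep}(h_t)\le\frac{\bar tR/2+6}{\bar tR-1}<1.$$

This completes the proof of Theorem 4.1. ∎

## B Proofs of the Propositions

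**Proof of Proposition 4.2(i).** Use the original units, and fix $i,j\in\mathscr C_1$ and $k\in\mathscr C_2$. It is likely that all three inputs have norm $\asymp\kappa\sqrt d$ and that the cosine between $x_i$ and $x_j$ is at most $3/4$.

Given such inputs, each neuron independently has $\langle w_r(0),x_i\rangle\ge s$ and $\langle w_r(0),x_j\rangle\le0$ with probability at least $c$. Hence $\|h_0(x_i)-h_0(x_j)\|^2\gtrsim ms^6$ with probability $1-e^{-cm}$. Since $|\sigma(z)|\le|z|^3/3$, Chebyshev's inequality gives $\|h_0(x_i)-h_0(x_k)\|^2\lesssim ms^6$ with probability $1-C/m$. ∎

**Proof of Proposition 4.2(ii).** Use the rescaled units and the events of Appendix A. Here $s\le\varepsilon\varpi$ and $\varpi\le A\le L\varpi$. We have $\gamma t\le\varepsilon/s$, whereas $\gamma T\ge\theta_*/2$, so $t\le T$. By (11), $\theta_p(t)\le\theta_p(0)+0.91/A$.

Since $|b_p(0)|\le1.01A$ and $\Theta(20A)-\Theta(1.01A)>0.91/A$, we get $|b_p(t)|\le20L\varpi$. Then (10) gives $S(t)\le2s$, so $\|\phi(t)\|_\infty\le2Ls$. Within a cluster, each coordinate of $h_t$ therefore varies by $O(L^3\varpi^2s)=O(\varepsilon L^3\varpi^3)$.

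Fix $p\ne q$, and consider neurons with $\langle w_0,\mu_p\rangle\ge\varpi$. They satisfy $b_p(t)\ge\varpi-s$.

- If the two labels agree, keep those with $\langle w_0,\mu_q\rangle\le0$. These have $b_q(t)\le s$, because $b_q(0)\le s/2$ and $\Theta(s)-\Theta(s/2)\ge1/(4s)$.
- If the labels differ, keep those with $\langle w_0,\mu_q\rangle\ge0$. These have $b_q(t)\ge-s$.

In either case, after restoring signs, at least $m/20$ coordinates differ between the clusters by at least $\sigma(\varpi/2)-\sigma(3Ls)\gtrsim\varpi^3$. Hence $\mathsf{Sep}(h_t)\ge c/(\varepsilon L^3)\ge1/\delta$. ∎

**Proof of Proposition 4.3.** Shuffle the samples, so that the cluster assignment $\pi:[n]\to[K]$ is uniform among balanced assignments. If $\mathsf{Sep}(h)>1$, each sample and its $N-1$ nearest neighbors under $h$ form a cluster. Naming these clusters at random gives an estimator $\hat\pi$ with

$$\mathbb P(\hat\pi=\pi)\ge\mathbb P(\mathsf{Sep}(h)>1)/K!.$$

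Let clusters $p$ and $q$ share a label. A sample from either one is closer to the other's mean with probability $\mathbb P(\mathcal N(0,1)>\tau/(\sqrt2\kappa))$, which is at least $n^{-1/3}$ for large $n$. With probability $1-o(1)$, both clusters contain at least $\sqrt n$ such samples.

Swapping one such sample from each cluster preserves balance and labels, and does not decrease the likelihood. So with probability $1-o(1)$, the true assignment has posterior mass at most $n^{-1/2}$.

Conditioning on the data shows that the event "$\hat\pi=\pi$ and $\pi$ has posterior mass at most $n^{-1/2}$" has probability at most $n^{-1/2}$. Therefore $\mathbb P(\hat\pi=\pi)\to0$. ∎
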